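\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Wg}{Wg}
\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tp}{\mathrm{t}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{Local moments of inverses and rational functions of compound Wishart matrices}}
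\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We compute the joint moments of entries of noncommutative rational expressions in
$ZB_1Z^*,\dots,ZB_mZ^*$, where $Z$ is a real or complex $n\times p$ standard Gaussian
matrix and the shapes $B_j$ are arbitrary. Every such moment that exists is a limit of
Weingarten sums of explicit integrals, whose dimension is bounded independently of $n$ and
$p$. For moments of order $k$ of inverses, no limit is needed if the shapes have positive
definite Hermitian parts and $p\ge n+k$ (complex case) or $p\ge n+2k$ (real case). For a
single complex compound Wishart matrix $W$ of any shape, we give the mean of a product of
$k\ge2$ entries of $W^{-1}$ in closed form whenever $E\|W^{-1}\|^k$ is finite. These
results correct and extend formulas of Collins, Matsumoto and Saad.
\end{abstract}

\tableofcontents

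\section{Introduction}

A compound Wishart matrix has the form $W=\Sigma^{1/2}ZBZ^*\Sigma^{1/2}$, where $Z$ is an
$n\times p$ standard Gaussian matrix, $\Sigma$ is a positive definite scale and $B$ is a
$p\times p$ shape. The choice $B=I_p$ is the model of Wishart \cite{Wi}. Other shapes
describe weighted or correlated samples, and non-symmetric ones describe lagged
covariances. Estimation procedures usually invert such matrices, and often combine several
of them computed from the same data. One therefore wants the joint moments of the entries,
or \emph{local moments}, of inverses and of more general rational expressions.

For polynomial expressions this is a matter of Wick calculus, see \cite{Br}. For $W^{-1}$
with $B=I_p$, the answer is due to Graczyk, Letac and Massam \cite{GLM} in the complex case
and to Matsumoto \cite{M} in the real case. Collins, Matsumoto and Saad \cite{CMS} showed
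how Weingarten calculus turns moments of traces of an invariant matrix into local moments.
They then stated formulas for $W^{-1}$ with an arbitrary shape
\cite[Theorems 4.3 and 4.4]{CMS}. The proof of these two formulas replaces $(ZBZ^*)^{-1}$ by
$(Z^-)^*B^{-}Z^-$, where the minus sign denotes the pseudo-inverse. For rectangular $Z$ the
two matrices differ in general, and the formulas fail already at order one. For instance,
with complex data, $n=1$, $\Sigma=1$ and $B=\diag(1,2)$, they give $3/4$ for the mean of
$W^{-1}$, whereas the mean is $\log2$.

The exact results that we know of beyond $B=I_p$ concern positive shapes. Elkhalil,
Kammoun, Al-Naffouri and Alouini \cite{EKAA} computed $E\Tr(ZBZ^*)^{-k}$ for complex $Z$,
for $B>0$ with distinct eigenvalues and for $k\le\min(n,p-n)$. In that setting the
eigenvalues form a polynomial ensemble, and Akemann, Strahov and W\"urfel \cite{ASW} proved
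that averages of Schur functions in such ensembles obey the Giambelli formula. Recher,
Kieburg, Guhr and Zirnbauer \cite{RKGZ} wrote the mean eigenvalue density of the real
correlated Wishart matrix as a twofold integral. Existence of inverse moments is discussed
in \cite{K}. For general rational expressions in random matrices, the works
\cite{HMS,CMMPY} describe the limit $n\to\infty$.

Our goal is an exact formula at finite $n$ and $p$ with no hypothesis on the shapes. The
main result, Theorem \ref{thm:main}, gives every existing local moment of any rational
expressions in $ZB_1Z^*,\dots,ZB_mZ^*$, for real and for complex $Z$. The shapes need not be
Hermitian, normal or invertible, and need not commute. The answer is a Weingarten sum of
explicit integrals, whose dimension is bounded in terms of the expressions alone. In
general a regularization parameter has to be sent to zero. Under a positivity condition it
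can be omitted.

For inverses we obtain the joint moments of $W_1^{-1},\dots,W_k^{-1}$ with $k$ different
shapes (Theorem \ref{thm:inverse}). Under integrability assumptions they carry over to
non-Gaussian data that are invariant on the right (Theorem \ref{thm:right}). For one
complex matrix we go further (Theorem \ref{thm:closed}). Whatever $B$ is, if $k\ge2$ and
$E\|W^{-1}\|^k<\infty$, the mean of a product of $k$ entries of $W^{-1}$ is given by
determinants of size at most $\sqrt k$. Their entries are one-dimensional integrals of
rational functions built from $\det(I+tB)$. The same holds for $k=1$ if $0$ is not interior
to the numerical range of $B$, and an example shows that this proviso is needed. In the
real case our formulas remain integrals, and we do not claim an elementary closed form.

Several of our tools come from elsewhere. The passage from traces to entries is that of
\cite{CMS}; see \cite{CC} for families of matrices. We use the linear representations of
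rational expressions as in \cite{HMS}, and Girko's Hermitization \cite{Gi}. Our formulas for
ratios of determinants belong to the circle of superbosonization \cite{F,LSZ,RKGZ}. We prove
them directly, in a form that holds for every $n$ and contains no anticommuting variables.
What these tools yield together, a formula for each moment under the sole assumption that
this moment exists, appears to be new.

Section \ref{sec:prelim} fixes notation and collects facts on Weingarten calculus and
linear representations. Section \ref{sec:inv} treats ratios of determinants and proves the
main theorem. Section \ref{sec:app} applies it to inverses and derives the closed form.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

Throughout, $Z$ is an $n\times p$ matrix of independent standard Gaussian entries, with
$E|z_{ij}|^2=1$ and rows $z_1,\dots,z_n$. The \emph{complex case} and the \emph{real case}
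refer to $Z$. The matrix $\Sigma$ is positive definite, and real in the real case. Shapes
may be complex in both cases. We write $\Re A=(A+A^*)/2$ and call $A$ \emph{accretive} if
$\Re A\ge0$. An accretive $A$ satisfies $\ker A=\ker A^*$, and $|(A+\eta I)x|\ge|Ax|$ for
$\eta\ge0$.

\subsubsection{The complex case}

Put $\mathrm K(n)=\mathrm U(n)$, $\gamma=1$, $q=p-n$ and $\cP_k=S_k$. We identify
$\sigma\in S_k$ with the pairing of $\{1,\dots,2k\}$ whose ordered pairs are
$(2\sigma(s)-1,2s)$. For $\bm i=(i_1,\dots,i_{2k})$ and $n\times n$ matrices
$A,F_1,\dots,F_k$, set
\begin{equation}\label{eq:notation}
A_\sigma(\bm i)=\prod_{(a,b)\in\sigma}A_{i_ai_b},\qquad
\Tr_\sigma(F_1,\dots,F_k)=\sum_{\bm i}\delta_\sigma(\bm i)\prod_{s=1}^k(F_s)_{i_{2s-1}i_{2s}},
\end{equation}
where $\delta_\sigma=(I_n)_\sigma$. Thus $\Tr_\sigma$ is the product over the cycles of
$\sigma$ of the traces $\Tr(F_sF_{\sigma(s)}F_{\sigma^2(s)}\cdots)$.

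\subsubsection{The real case}

Put $\mathrm K(n)=\mathrm O(n)$, $\gamma=2$, $q=p-n-1$, and let $\cP_k$ be the set of all
pairings of $\{1,\dots,2k\}$. We keep \eqref{eq:notation}, with $A$ symmetric. The pairs of
$\tau\in\cP_k$ and the edges $e_s=\{2s-1,2s\}$ form closed loops. Orient each loop, and let
$e_{\rho(s)}$ be the edge of the second kind that follows $e_s$. Put $F_s'=F_s$ if $e_s$ is
traversed from $2s-1$ to $2s$, and $F_s'=F_s^\tp$ otherwise. Then $\rho\in S_k$ and
\begin{equation}\label{eq:orient}
\Tr_\tau(F_1,\dots,F_k)=\Tr_\rho(F_1',\dots,F_k').
\end{equation}
In the complex case we read \eqref{eq:orient} with $\rho=\tau$ and $F_s'=F_s$.

\subsection{Weingarten calculus}

Let $\kappa(\sigma,\tau)$ be the number of loops formed by $\sigma,\tau\in\cP_k$. For real
$x$, let $G(x)=(x^{\kappa(\sigma,\tau)})_{\sigma,\tau\in\cP_k}$, and let $\Wg(x)$ be its
pseudo-inverse. These symmetric matrices all commute with each other, and
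$G(n)_{\sigma\tau}=\sum_{\bm i}\delta_\sigma(\bm i)\delta_\tau(\bm i)$. In the complex
case, the irreducible character $\chi^\lambda$ of $S_k$ is an eigenvector of $G(x)$ with
eigenvalue $C_\lambda(x)=\prod_{(i,j)\in\lambda}(x+j-i)$. See \cite{CS,CM,CMS}.

\begin{prop}[\cite{CS,CM}]\label{prop:wg}
Let $V$ be Haar distributed on $\mathrm K(n)$. Let $F_1,\dots,F_k$ be complex $n\times n$
matrices, and let $P$ be Hermitian, and real in the real case. Then
\[
E\prod_{s=1}^k(PVF_sV^*P)_{i_{2s-1}i_{2s}}
=\sum_{\sigma,\tau\in\cP_k}(P^2)_\sigma(\bm i)\,\Wg(n)_{\sigma\tau}\Tr_\tau(F_1,\dots,F_k).
\]
\end{prop}

This is the Weingarten formula for $2k$ entries of $V$ and $\bar V$, contracted with the
matrices $F_s$ and $P$.

\begin{prop}[\cite{GLM,M}]\label{prop:invwishart}
If $p\ge n+\gamma k$, then $G(-q)$ is invertible and
\[
E\big[((ZZ^*)^{-1})_\sigma(\bm i)\big]
=(-1)^k\sum_{\tau\in\cP_k}\Wg(-q)_{\sigma\tau}\,\delta_\tau(\bm i).
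\]
\end{prop}

\subsection{Compound Wishart matrices and their rational functions}

Let $\bB=(B_{ab})$ be a $d\times d$ array of $p\times p$ matrices, viewed as a $dp\times dp$
matrix. Write $\bB[Z]=(ZB_{ab}Z^*)_{a,b}$. A \emph{pencil} of size $d$ is a pair
$\cL=(A,\bB)$ with $A$ a complex $d\times d$ matrix, and its value is
\[
\cL(Z)=A\otimes I_n+\bB[Z].
\]
Block matrices of pencils are pencils. The pencil $\cL^*=(A^*,\bB^*)$ has value $\cL(Z)^*$.
In the real case $\cL^\tp=(A^\tp,\bB^\tp)$ has value $\cL(Z)^\tp$. We call $\cL$
\emph{admissible} if one of the following holds:
\begin{itemize}
\item[(i)] $\Re A>0$ and $\Re\bB\ge0$;
\item[(ii)] $\Re A\ge0$, $\Re\bB>0$ and $p\ge n+\gamma d$.
\end{itemize}

A \emph{rational expression} is a matrix $F=F(Z)$ obtained from scalar matrices and
matrices $ZBZ^*$ by finitely many sums, products and inverses, where each inverse exists
almost surely. The shape $B$ may change from one occurrence to the next. A
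\emph{representation} of $F$ is a triple $(u,\cL,v)$, with $u$ a row and $v$ a column, such
that almost surely $\cL(Z)$ is invertible and
\[
F=(u\otimes I_n)\,\cL(Z)^{-1}(v\otimes I_n).
\]
The next fact is classical, see \cite{HMS}.

\begin{lem}\label{lem:linear}
Every rational expression has a representation whose size depends only on the form of the
expression, and not on $n$, $p$ or the shapes.
\end{lem}

\begin{proof}
If $\ell$ is a pencil of size one, then $\ell(Z)$ is the upper right block of the inverse
of the value of $\left(\begin{smallmatrix}1&-\ell\\0&1\end{smallmatrix}\right)$. Given
representations of $F_1$ and $F_2$, the matrices $F_1+F_2$, $F_1F_2$ and $F_1^{-1}$ are
represented respectively by
\begin{gather*}
\left((u_1,u_2),\begin{pmatrix}\cL_1&0\\0&\cL_2\end{pmatrix},\binom{v_1}{v_2}\right),\qquad
\left((u_1,0),\begin{pmatrix}\cL_1&-v_1u_2\\0&\cL_2\end{pmatrix},\binom{0}{v_2}\right),\\
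\left((0,1),\begin{pmatrix}\cL_1&-v_1\\u_1&0\end{pmatrix},\binom01\right).
\end{gather*}
The last one is the Schur complement formula.
\end{proof}

\section{Invariant random matrices}\label{sec:inv}

Values of pencils and rational expressions are invariant in law under conjugation by
$\mathrm K(n)$. We use this invariance twice: to lower the dimension of an integral, and
then to pass from traces to entries.

\subsection{Ratios of determinants}

Fix an admissible pencil $\cL=(A,\bB)$ and an arbitrary pencil $\cM=(C,\bD)$, both of size
$d$. Put $r=\min(n,\gamma d)$. Let $Z_1$ consist of the first $r$ rows of $Z$ and $Z_2$ of
the others, and let $\zeta=(z_1,\dots,z_r)$, a row of length $rp$.

Let $\bR=(R_{ab})$ be an $e\times e$ array of $p\times p$ matrices, and let $S$ be a matrix
acting on $\mathbb C^e\otimes\mathbb C^r$. We denote by $\langle S,\bR\rangle$ the
$rp\times rp$ matrix with blocks
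\[
\langle S,\bR\rangle_{ij}=\sum_{a,b=1}^eS_{(b,j),(a,i)}R_{ab}\qquad(1\le i,j\le r).
\]
It satisfies
\begin{equation}\label{eq:contract}
\Tr(S\,\bR[Z_1])=\zeta\langle S,\bR\rangle\zeta^*.
\end{equation}

For $y\in\mathbb C^d\otimes\mathbb C^r$ put $M(y)=\langle yy^*,\bB\rangle$. In the complex
case let $Y$ be the $r\times d$ matrix $(y_{(a,i)})_{i,a}$. In the real case let $Y$ be the
real $r\times2d$ matrix obtained by putting the real and imaginary parts of this matrix side
by side. Define
\[
d\nu(y)=c\,\det(YY^*)^{(n-r)/\gamma}\,dy,
\]
where $dy$ is Lebesgue measure and $c$ is fixed by $\int e^{-|y|^2}d\nu(y)=1$.

\subsubsection{Unitary case}

For a square matrix $U$ of independent variables, let $\partial_U$ be the matrix with
entries $(\partial_U)_{ab}=\partial/\partial U_{ba}$. It acts on $e^{\Tr UX}$ as
multiplication by $X$. Take $U$ of size $d$ and $S$ of size $dr$, and put
\[
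\bR=(I+\bD(U\otimes I_p))^{-1}\bD .
\]
Define
\begin{equation}\label{eq:PhiC}
\Phi(y)=\det(C+\partial_U)^{n-r}\det(C\otimes I_r+\partial_S)\,
\frac{\det(I+\bD(U\otimes I_p))}{\det(I+M(y)-\langle S,\bR\rangle)}\bigg|_{U=0,\,S=0}
\end{equation}
and
\begin{equation}\label{eq:J}
J(\cM,\cL)=\int_{\mathbb C^d\otimes\mathbb C^r}e^{-y^*(A\otimes I_r)y}\,\Phi(y)\,d\nu(y).
\end{equation}

\begin{thm}\label{thm:ratioC}
In the complex case, for $\cL$ admissible and $\cM$ arbitrary, the integral \eqref{eq:J}
converges absolutely and
\[
E\,\frac{\det\cM(Z)}{\det\cL(Z)}=J(\cM,\cL).
\]
\end{thm}

The proof rests on two lemmas. The first holds in the real case as well.

\begin{lem}\label{lem:reduce}
For every polynomial $f$ in the entries of $Z$ and $\bar Z$, the ratio $f/\det\cL(Z)$ is
integrable. Moreover
\[
E\,\frac{\det\cM(Z)}{\det\cL(Z)}
=\int e^{-y^*(A\otimes I_r)y}\,E\big[e^{-\zeta M(y)\zeta^*}\det\cM(Z)\big]\,d\nu(y),
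\]
and the integral converges absolutely.
\end{lem}

\begin{proof}
Almost surely $\Re\cL(Z)>0$, so that
\[
\frac1{\det\cL(Z)}=\pi^{-nd}\int_{\mathbb C^d\otimes\mathbb C^n}e^{-y^*\cL(Z)y}\,dy.
\]
With the modulus of the integrand, the right side becomes $1/\det\Re\cL(Z)$. This is
bounded under (i), and is at most a constant times $\det(ZZ^*)^{-d}$ under (ii). The
variable $\det ZZ^*$ is a product of independent gamma variables with shape parameters
$p/\gamma,\dots,(p-n+1)/\gamma$. Since $\gamma d<p-n+1$ under (ii), $\det(ZZ^*)^{-d}$ lies
in $L^{1+\delta}$ for some $\delta>0$. H\"older's inequality gives the first claim and
allows us to exchange the two integrations.

It remains to integrate $g(y)=E[e^{-y^*\cL(Z)y}\det\cM(Z)]$. If $r=n$, then
$d\nu=\pi^{-nd}dy$ and \eqref{eq:contract} finishes the proof. Suppose $r=\gamma d<n$, and
form the $n\times r$ matrix $Y$ from $y$ as before. The law of $Z$ is invariant under left
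multiplication by $\mathrm K(n)$, so $g$ depends only on $Q=Y^*Y$. For $m\ge r$, Lebesgue
measure on $m\times r$ matrices has as its image a multiple of
$\det Q^{(m-r+1)/\gamma-1}dQ$. Taking $m=n$ and $m=r$, we see that $\pi^{-nd}dy$ and $d\nu$
have proportional images. The images are equal because both give $e^{-\Tr Q}$ the integral
one. We may thus take $Y$ supported on its first $r$ rows and distributed according to
$\nu$. Then \eqref{eq:contract} applies.
\end{proof}

For $d=1$, the second lemma comes down to the identity that underlies mixed characteristic
polynomials \cite{MSS}.

\begin{lem}\label{lem:rowsC}
In the complex case,
\[
E[\det\cM(Z)\mid Z_1]=\det(C+\partial_U)^{n-r}
\Big\{\det(I+\bD(U\otimes I_p))\det(C\otimes I_r+\bR[Z_1])\Big\}\Big|_{U=0}.
\]
\end{lem}

\begin{proof}
Both sides are polynomials in $C$, so we may assume that $C$ is invertible. Sylvester's
identity gives
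\begin{equation}\label{eq:sylvester}
\det\cM(Z)=(\det C)^n\det\big(I+\bD(C^{-1}\otimes Z^*Z)\big).
\end{equation}
Let $\psi$ be a column and $\bar\psi$ a row of $dp$ generators each of a Grassmann algebra,
and put $\phi=\bar\psi\bD$. Berezin integration against $e^{\bar\psi\psi}$ is a linear
functional $\Lambda$ with $\det(I+\bD H)=\Lambda(e^{\phi H\psi})$ for all $H$. Cut $\psi$
and $\phi$ into blocks $\psi_a$ and $\phi_a$ of length $p$. Let $\Psi$ be the matrix with
columns $\psi_a$, let $\Xi$ be the matrix with rows $\phi_a$, and put $g=\Xi\Psi$. The
entries of $g$ are even, so they commute.

For a row $z$ of $Z_2$ and a $d\times d$ matrix $X$ we have
$\phi(X\otimes z^*z)\psi=-z\Psi X^\tp\Xi z^*$. The Gaussian integral, read as a formal power
series, gives
\[
E\,e^{\phi(X\otimes z^*z)\psi}=\det(I_p+\Psi X^\tp\Xi)^{-1}=\det(I_d+Xg^\tp).
\]
The second equality follows by taking logarithms, because
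$\Tr(\Psi X^\tp\Xi)^j=-\Tr(X^\tp g)^j$. Apply this with $X=C^{-1}$ to the $n-r$ independent
rows of $Z_2$. We get
\[
E[\det\cM(Z)\mid Z_1]
=(\det C)^r\Lambda\Big(\det(C+g^\tp)^{n-r}e^{\phi(C^{-1}\otimes Z_1^*Z_1)\psi}\Big).
\]
Since $\phi(U\otimes I_p)\psi=\Tr Ug^\tp$, the right side is obtained by applying
$\det(C+\partial_U)^{n-r}$ at $U=0$ to
\begin{multline*}
(\det C)^r\det\big(I+\bD(U\otimes I_p+C^{-1}\otimes Z_1^*Z_1)\big)\\
=\det(I+\bD(U\otimes I_p))\cdot(\det C)^r\det\big(I+\bR(C^{-1}\otimes Z_1^*Z_1)\big).
\end{multline*}
By \eqref{eq:sylvester} for $(C,\bR)$ and $Z_1$, this is the expression in braces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratioC}]
By \eqref{eq:contract},
\[
\det(C\otimes I_r+\bR[Z_1])
=\det(C\otimes I_r+\partial_S)\,e^{\zeta\langle S,\bR\rangle\zeta^*}\Big|_{S=0}.
\]
We have $\Re(\zeta M(y)\zeta^*)\ge0$ because $\bB$ is accretive. Hence, for small $U$ and $S$,
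\[
E\,e^{-\zeta(M(y)-\langle S,\bR\rangle)\zeta^*}=\det(I+M(y)-\langle S,\bR\rangle)^{-1},
\]
and we may differentiate under the expectation. With Lemma \ref{lem:rowsC}, this shows that
the inner expectation in Lemma \ref{lem:reduce} equals $\Phi(y)$.
\end{proof}

\subsubsection{Orthogonal case}

For a square matrix $X$ put
$\widehat X=\left(\begin{smallmatrix}0&X\\-X^\tp&0\end{smallmatrix}\right)$. Normalize the
sign of the Pfaffian by $\pf=\Pf/\Pf(\widehat I\,)$, so that $\pf\widehat X=\det X$. Now $U$
and $S$ are antisymmetric, of sizes $2d$ and $2dr$, and the variables are their entries
below the diagonal. The matrix $\partial_U$ is antisymmetric, with
$(\partial_U)_{ab}=\partial/\partial U_{ba}$ for $a<b$. For antisymmetric $X$ it acts on
$e^{\Tr(UX)/2}$ as multiplication by $X$. The same convention defines $\partial_S$. Put
\[
\bR=(I+\widehat\bD(U\otimes I_p))^{-1}\widehat\bD .
\]
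Then $\bR$ is antisymmetric and $\langle S,\bR\rangle$ is symmetric. In the real case we
define $J(\cM,\cL)$ by \eqref{eq:J} with
\begin{multline}\label{eq:PhiR}
\Phi(y)=\pf(\widehat C+\partial_U)^{n-r}\pf(\widehat C\otimes I_r+\partial_S)\\
\frac{\det(I+\widehat\bD(U\otimes I_p))^{1/2}}
{\det(I+M(y)+M(y)^\tp-\langle S,\bR\rangle)^{1/2}}\bigg|_{U=0,\,S=0}.
\end{multline}
The root in the numerator equals one at $U=0$. The matrix in the denominator is complex
symmetric with positive definite real part. On the convex set of such matrices we take the
continuous branch of $\det^{1/2}$ that is positive on real ones.

\begin{thm}\label{thm:ratioR}
In the real case, for $\cL$ admissible and $\cM$ arbitrary, the integral $J(\cM,\cL)$
converges absolutely and equals $E[\det\cM(Z)/\det\cL(Z)]$.
\end{thm}

\begin{proof}
We first show that $E[\det\cM(Z)\mid Z_1]$ equals
\begin{equation}\label{eq:rowsR}
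\pf(\widehat C+\partial_U)^{n-r}
\Big\{\det(I+\widehat\bD(U\otimes I_p))^{1/2}\pf(\widehat C\otimes I_r+\bR[Z_1])\Big\}\Big|_{U=0}.
\end{equation}
By continuity we may assume that $C$ and $\bD$ are invertible. For an antisymmetric block
matrix $\mathbf K$ and a real $m\times p$ matrix $T$,
\begin{equation}\label{eq:sylvesterR}
\pf(\widehat C\otimes I_m+\mathbf K[T])
=(\det C)^m\det\big(I+\mathbf K(\widehat C^{-1}\otimes T^\tp T)\big)^{1/2}
\end{equation}
as power series in $T$. Indeed the two sides have the same square and the same nonzero
constant term. For $\mathbf K=\widehat\bD$ and $T=Z$, the left side is $\det\cM(Z)$.

Let $\psi$ be a column of $2dp$ Grassmann generators. The Berezin integral for the Pfaffian
provides a linear functional $\Lambda$ such that, for antisymmetric $H$,
\[
\det(I+\widehat\bD H)^{1/2}=\frac{\Pf(\widehat\bD^{-1}+H)}{\Pf(\widehat\bD^{-1})}
=\Lambda(e^{\psi^\tp H\psi/2}).
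\]
Let $\Psi$ be the $p\times2d$ matrix whose columns are the blocks of $\psi$, and put
$g=\Psi^\tp\Psi$. This matrix is antisymmetric with even entries. If $X$ is antisymmetric,
then $\Psi X\Psi^\tp$ is symmetric and $\psi^\tp(X\otimes z^\tp z)\psi=z\Psi X\Psi^\tp z^\tp$.
Using $\Tr(\Psi X\Psi^\tp)^j=-\Tr(Xg)^j$, we find for each row $z$ of $Z_2$ that
\[
E\,e^{\psi^\tp(X\otimes z^\tp z)\psi/2}=\det(I_p-\Psi X\Psi^\tp)^{-1/2}
=\det(I_{2d}+Xg^\tp)^{1/2}.
\]
For $X=\widehat C^{-1}$ this is $\pf(\widehat C+g^\tp)/\det C$. Also
$\psi^\tp(U\otimes I_p)\psi=\Tr Ug^\tp$. So $E[\det\cM(Z)\mid Z_1]$ is obtained by applying
$\pf(\widehat C+\partial_U)^{n-r}$ at $U=0$ to
\[
(\det C)^r\det\big(I+\widehat\bD(U\otimes I_p+\widehat C^{-1}\otimes Z_1^\tp Z_1)\big)^{1/2}.
\]
Factoring out $\det(I+\widehat\bD(U\otimes I_p))^{1/2}$ and using \eqref{eq:sylvesterR} with
$\mathbf K=\bR$ and $T=Z_1$ gives \eqref{eq:rowsR}.

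Next, \eqref{eq:contract} gives
\[
\pf(\widehat C\otimes I_r+\bR[Z_1])
=\pf(\widehat C\otimes I_r+\partial_S)\,e^{\zeta\langle S,\bR\rangle\zeta^\tp/2}\Big|_{S=0}.
\]
For small $U$ and $S$,
\[
E\,e^{-\zeta M(y)\zeta^\tp+\zeta\langle S,\bR\rangle\zeta^\tp/2}
=\det(I+M(y)+M(y)^\tp-\langle S,\bR\rangle)^{-1/2}.
\]
Thus the inner expectation in Lemma \ref{lem:reduce} equals \eqref{eq:PhiR}.
\end{proof}

\begin{remark}\label{rem:size}
The integral $J$ has real dimension at most $2\gamma d^2$. The function $\Phi$ is a
polynomial in $y,\bar y$ divided by a power of one determinant. To evaluate it at a point,
one needs Taylor coefficients of order at most $dn$ in a number of variables that depends
only on $d$. For fixed $d$ this takes polynomially many arithmetic operations in $n$ and
$p$, together with square roots in the real case.
\end{remark}

\subsection{Local moments of rational expressions}

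Let $F_1,\dots,F_k$ be rational expressions with representations $(u_s,\cL_s,v_s)$, and let
$d$ be the sum of the sizes. Fix $\tau\in\cP_k$, and take $\rho$ and $F_s'$ as in
\eqref{eq:orient}. Whenever $F_s'=F_s^\tp$, replace the representation of $F_s$ by
$(v_s^\tp,\cL_s^\tp,u_s^\tp)$. Let $\cL=(A,\bB)$ be the direct sum of the resulting pencils,
and extend the vectors $u_s,v_s$ by zeros to length $d$. With scalar variables
$x_1,\dots,x_k$ and $\eps>0$, define
\[
\cL_\rho=\Big(A+\sum_{s=1}^kx_sv_su_{\rho(s)},\ \bB\Big),\qquad
\cL^\eps=\begin{pmatrix}\eps I_d&\cL\\-\cL^*&\eps I_d\end{pmatrix}.
\]
The pencil $\cL^\eps$ always satisfies (i). Writing $[x_1\cdots x_k]$ for the coefficient of
this monomial, put
\begin{align}
m_\eps(\tau)&=\sgn(\rho)\,[x_1\cdots x_k]\,J(\cL_\rho\oplus\cL^*,\cL^\eps),\label{eq:meps}\\
m_0(\tau)&=\sgn(\rho)\,[x_1\cdots x_k]\,J(\cL_\rho,\cL)\qquad\text{if $\cL$ is admissible}.
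\label{eq:m0}
\end{align}
Admissibility of $\cL$ is not affected by the transpositions, so it does not depend on
$\tau$. We can now state the main result.

\begin{thm}\label{thm:main}
In the complex or the real case, let $n,p,k\ge1$, and let $F_1,\dots,F_k$ be rational
expressions with arbitrary shapes. For $\bm i=(i_1,\dots,i_{2k})$ put
\[
\Pi=\prod_{s=1}^k\big(\Sigma^{-1/2}F_s\Sigma^{-1/2}\big)_{i_{2s-1}i_{2s}}.
\]
\begin{itemize}
\item[(a)] If $E|\Pi|<\infty$, then
\begin{equation}\label{eq:main}
E[\Pi]=\lim_{\eps\downarrow0}\sum_{\sigma,\tau\in\cP_k}
(\Sigma^{-1})_\sigma(\bm i)\,\Wg(n)_{\sigma\tau}\,m_\eps(\tau).
\end{equation}
\item[(b)] If $\cL_1\oplus\dots\oplus\cL_k$ is admissible, then $E|\Pi|<\infty$ and
\begin{equation}\label{eq:main0}
E[\Pi]=\sum_{\sigma,\tau\in\cP_k}(\Sigma^{-1})_\sigma(\bm i)\,\Wg(n)_{\sigma\tau}\,m_0(\tau).
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
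Fix $\tau$ and write $L=\cL(Z)$. By Sylvester's identity,
$\det\cL_\rho(Z)/\det L=\det(I_{kn}+T)$, where $T$ has the blocks
\[
T_{st}=x_t\,(u_{\rho(s)}\otimes I_n)L^{-1}(v_t\otimes I_n)=\delta_{\rho(s),t}\,x_tF_t'.
\]
This determinant factors over the cycles of $\rho$. A cycle $(s_1\ \dots\ s_l)$ contributes
\[
\det\big(I_n+(-1)^{l-1}x_{s_1}\cdots x_{s_l}F'_{s_1}\cdots F'_{s_l}\big).
\]
By \eqref{eq:orient} it follows that
\begin{equation}\label{eq:source}
\sgn(\rho)\,[x_1\cdots x_k]\,\frac{\det\cL_\rho(Z)}{\det L}=\Tr_\tau(F_1,\dots,F_k).
\end{equation}

Next, $\det\cL^\eps(Z)=\det(\eps^2I+L^*L)$. Put
\[
\theta_\eps=\frac{|\det L|^2}{\det(\eps^2I+L^*L)}
=\prod_{s=1}^k\frac{|\det\cL_s(Z)|^2}{\det(\eps^2I+\cL_s(Z)^*\cL_s(Z))}.
\]
Each factor depends only on the singular values of $\cL_s(Z)$. So $\theta_\eps$ is the same
for all $\tau$, and is unchanged when $Z$ is replaced by $VZ$ with $V\in\mathrm K(n)$. We
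have $0\le\theta_\eps\le1$, and $\theta_\eps\to1$ almost surely as $\eps\downarrow0$. In
case (b) we also allow $\eps=0$, with $\theta_0=1$.

By Cramer's rule, $\det L\cdot\prod_s(F_s)_{j_{2s-1}j_{2s}}$ is a polynomial in $Z,\bar Z$
for every $\bm j$. Lemma \ref{lem:reduce}, applied to $\cL^\eps$ or, for $\eps=0$, to $\cL$,
shows that $\theta_\eps\prod_s(F_s)_{j_{2s-1}j_{2s}}$ is integrable. Theorems
\ref{thm:ratioC} and \ref{thm:ratioR} together with \eqref{eq:source} give
\begin{equation}\label{eq:mtrace}
m_\eps(\tau)=E\big[\theta_\eps\Tr_\tau(F_1,\dots,F_k)\big].
\end{equation}

Finally, replace $Z$ by $VZ$, where $V$ is Haar distributed on $\mathrm K(n)$ and
independent of $Z$. This preserves the law of $Z$, leaves $\theta_\eps$ fixed, and changes
$F_s$ into $VF_sV^*$. Integrating first over $V$ by Proposition \ref{prop:wg}, we get
\[
E[\theta_\eps\Pi]=\sum_{\sigma,\tau}(\Sigma^{-1})_\sigma(\bm i)\,\Wg(n)_{\sigma\tau}\,m_\eps(\tau).
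\]
For $\eps=0$ this is (b). Part (a) follows by dominated convergence, since
$|\theta_\eps\Pi|\le|\Pi|$.
\end{proof}

\begin{remark}
In (a) only the product $\Pi$ itself has to be integrable. Nothing is required of the
intermediate inverses in the expressions, or of the other local moments. Complex conjugates
of entries are covered too, because the adjoint of a rational expression is a rational
expression.
\end{remark}

\begin{example}
Put $X_j=ZB_jZ^*$. The theorem applies to the sandwich $X_1^{-1}X_2X_1^{-1}$. This is the
conditional covariance of the weighted least squares estimator with design $Z^*$, Hermitian
weight $B_1$ and noise covariance $\Omega$, when $B_2=B_1\Omega B_1$. It also applies to
$(X_1^{-1}+X_2^{-1})^{-1}$, or to $(X_1X_2-X_2X_1)^{-1}$, whenever the inverses are defined
and the moment exists. Coordinate projections as shapes give Wishart matrices from disjoint
or overlapping subsamples.
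\end{example}

\section{Application to statistics}\label{sec:app}

\subsection{Inverses of compound Wishart matrices}

\subsubsection{Several shapes}

\begin{thm}\label{thm:inverse}
In the complex or the real case, let $B_1,\dots,B_k$ be $p\times p$ matrices such that the
matrices $W_s=\Sigma^{1/2}ZB_sZ^*\Sigma^{1/2}$ are almost surely invertible. Define $m_\eps$
and $m_0$ by \eqref{eq:meps} and \eqref{eq:m0} with $\cL_s=(0,B_s)$ and $u_s=v_s=1$. Then
\[
E\big[(W_1^{-1})_{i_1i_2}\cdots(W_k^{-1})_{i_{2k-1}i_{2k}}\big]
\]
is given by \eqref{eq:main} whenever it exists. If $\Re B_s>0$ for all $s$ and
$p\ge n+\gamma k$, then it exists and is given by \eqref{eq:main0}, whose integrals have
real dimension at most $2\gamma k^2$.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:main} to $F_s=(ZB_sZ^*)^{-1}$. Here $d=k$, and the last hypothesis
is condition (ii).
\end{proof}

The condition $p\ge n+\gamma k$ reads $q\ge k$ in the complex case and $q\ge2k-1$ in the
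real case. This is the range considered in \cite{CMS}, without the further restriction
$n\ge k$ made there.

\subsubsection{Complex case}

Let $Z$ be complex and $W=\Sigma^{1/2}ZBZ^*\Sigma^{1/2}$. The numerical range
$\cN(B)=\{vBv^*:|v|=1\}$ is convex. Hence $0$ is not an interior point of $\cN(B)$ if and
only if $\omega B$ is accretive for some $\omega$ with $|\omega|=1$. Put
$\Delta(t)=\det(I_p+tB)$. For a power series $f$, let $f_{<m}$ be the sum of its terms of
degree less than $m$. We write $\lambda=(a_1,\dots,a_\varrho\mid b_1,\dots,b_\varrho)$ for
the Frobenius coordinates of a partition, $\ell(\lambda)$ for its length, and $s_\lambda$
for the Schur function.

\begin{thm}\label{thm:closed}
Let $B$ be any complex $p\times p$ matrix such that $W$ is almost surely invertible and
$E\|W^{-1}\|^k<\infty$. If $k=1$, assume also that $0$ is not interior to $\cN(B)$. Then
there is $\omega$ with $|\omega|=1$ such that $\omega B$ is accretive. For $a<k$ and $b<n$
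the integrals
\[
h(a,b)=\frac1{a!\,b!}\int_0^{\omega\infty}t^{a+b}\,\frac{\Delta_{<n-b}(t)}{\Delta(t)}\,dt
\]
along the ray $\omega[0,\infty)$ converge absolutely. For $\lambda\vdash k$ with
$\ell(\lambda)\le n$,
\begin{equation}\label{eq:schur}
E\,s_\lambda\big((ZBZ^*)^{-1}\big)=\det\big[h(a_i,b_j)\big]_{i,j=1}^\varrho .
\end{equation}
Consequently
\begin{equation}\label{eq:closed}
E\prod_{s=1}^k(W^{-1})_{i_{2s-1}i_{2s}}
=\sum_{\sigma\in S_k}(\Sigma^{-1})_\sigma(\bm i)
\sum_{\substack{\lambda\vdash k\\ \ell(\lambda)\le n}}
\frac{\chi^\lambda(\sigma)}{C_\lambda(n)}\det\big[h(a_i,b_j)\big]_{i,j=1}^\varrho .
\end{equation}
\end{thm}

The hypotheses hold, for example, if $0\notin\cN(B)$ and $p\ge n+k$, since $\|W^{-1}\|$ is
then at most a constant times $\|(ZZ^*)^{-1}\|$. For $B>0$, the determinantal form of
\eqref{eq:schur} is an instance of Giambelli compatibility \cite{BOS,ASW}. For general $B$
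the eigenvalues are not real, and we argue through the Laplace transform instead. We start
with a lemma.

\begin{lem}\label{lem:sector}
Under the hypotheses of Theorem \ref{thm:closed}, some rotation $\omega B$ is accretive,
and $\rank B\ge n+k$.
\end{lem}

\begin{proof}
We may take $\Sigma=I_n$. Let $z$ be the last row of $Z$, let $Z'$ consist of the other
rows, and put $W'=Z'BZ'^*$. If the polynomial $\det W'$ vanished identically, we would have
$(W^{-1})_{nn}=0$. By unitary invariance $v^*W^{-1}v$ would vanish for all $v$, which is
impossible. So $W'$ is almost surely invertible, and
\[
(W^{-1})_{nn}=\frac1{z\widetilde Bz^*},\qquad \widetilde B=B-BZ'^*W'^{-1}Z'B .
\]
The matrix $\widetilde B$ is the Schur complement of $W'$ in $\binom{Z'}{I}B\,(Z'^*,I)$.
Hence $\rank\widetilde B=\rank B-n+1$, and $\omega\widetilde B$ is accretive if $\omega B$
is. Fix $Z'$ outside a null set, so that $E_z|z\widetilde Bz^*|^{-k}<\infty$.

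\emph{Step 1: if some $\omega\widetilde B$ is accretive, then $\rank B\ge n+k$.}
In this case $\ker\widetilde B=\ker\widetilde B^*$. So
$|z\widetilde Bz^*|\le\|\widetilde B\|\,|zP|^2$, with $P$ the orthogonal projection on the
range of $\widetilde B$. The variable $|zP|^2$ is gamma distributed with shape
$\rank\widetilde B$, which forces $\rank\widetilde B>k$. This settles the case $k=1$, and
from now on $k\ge2$.

\emph{Step 2: some $\omega\widetilde B$ is accretive.}
Otherwise $0$ is interior to $\cN(\widetilde B)$. Let $f_1,f_2$ be the real and imaginary
parts of $z\widetilde Bz^*$. The Hermitian form $f_1$ is indefinite, say of signature
$(a,b)$. The set $\mathcal Q=\{f_1=0\}\setminus\ker f_1$ is a hypersurface diffeomorphic to
$S^{2a-1}\times S^{2b-1}\times(0,\infty)\times\mathbb C^{p-a-b}$. It is connected, and dense
in $\{f_1=0\}$. Since $\cN(\widetilde B)$ contains both $i\delta$ and $-i\delta$ for small
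$\delta>0$, the form $f_2$ takes both signs on $\mathcal Q$. So the semialgebraic set
$\mathcal Q\cap\{f_2=0\}$ disconnects $\mathcal Q$, and it therefore contains a smooth piece
of real codimension two in $\mathbb C^p$. Near this piece $|z\widetilde Bz^*|$ is at most a
constant times the distance to it. Then $E_z|z\widetilde Bz^*|^{-2}=\infty$, a
contradiction. With Step 1 we obtain $\rank B\ge n+k\ge n+2$.

\emph{Step 3: some $\omega B$ is accretive.}
Otherwise choose rows $v_1,v_2,v_3$ such that $0$ is interior to the triangle with vertices
$v_jBv_j^*$. As $\rank B\ge n+2$, there is $Z_0'$ such that $Z_0'B$ has rank $n-1$ and
$Z_0'Bv_j^*=0$ for $j=1,2,3$. The kernel of $Z'B$ varies continuously near $Z_0'$. So for
$Z'$ near $Z_0'$ there are rows $w_j$ near $v_j$ with $Z'Bw_j^*=0$. Then
$w_j\widetilde Bw_j^*=w_jBw_j^*$, and these three numbers still surround $0$. This
contradicts Step 2 on a set of matrices $Z'$ of positive probability.
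\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
Replacing $B$ by $\omega B$ multiplies both sides of \eqref{eq:schur} by $\omega^{-k}$, so
we may assume that $B$ is accretive and $\omega=1$. Then $|\Delta(t)|\ge1$ for $t\ge0$. Since
$\ker B=\ker B^*$, we have $\deg\Delta=\rank B\ge n+k$. The numerator in $h(a,b)$ has degree
at most $n+k-2$, so the integral converges absolutely.

For $\Re\alpha>n-1$ and $X>0$ we have the gamma integral \cite[Chapter XI]{FK}
\[
\int_{S>0}e^{-\Tr SX}(\det S)^{\alpha-n}s_\lambda(S)\,dS
=\pi^{n(n-1)/2}\prod_{i=1}^n\Gamma(\alpha+\lambda_i-i+1)\,(\det X)^{-\alpha}s_\lambda(X^{-1}).
\]
It extends by analyticity to $\Re X>0$, where $\log\det X$ is the sum of the principal
logarithms of the eigenvalues. Apply it to $X_\eta=ZBZ^*+\eta I_n$ with $\eta>0$, and take
expectations. If $S$ has eigenvalues $t_1,\dots,t_n$, then
\[
E\,e^{-\Tr SX_\eta}=\prod_{j=1}^nw(t_j),\qquad w(t)=\frac{e^{-\eta t}}{\Delta(t)}.
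\]
Weyl's integration formula contributes the factor
$\pi^{n(n-1)/2}\prod_{i<j}(t_i-t_j)^2/\prod_{j=1}^nj!$. The bialternant formula for
$s_\lambda$ and Andr\'eief's identity then give
\begin{equation}\label{eq:mellin}
E\big[(\det X_\eta)^{-\alpha}s_\lambda(X_\eta^{-1})\big]
=\frac1{\prod_{c=0}^{n-1}c!}
\det\left[\frac{\int_0^\infty t^{\alpha+\lambda_i-i}\,t^b\,w(t)\,dt}
{\Gamma(\alpha+\lambda_i-i+1)}\right].
\end{equation}
Here the rows are $i=1,\dots,n$ and the columns are $b=n-1,\dots,0$. By unitriangular
column operations we may replace $t^b$ with
\[
\phi_b(t)=t^b\,\big(e^{\eta t}\Delta(t)\big)_{<n-b}.
\]
These polynomials satisfy $\phi_b(t)w(t)=t^b+O(t^n)$ at $t=0$.

The left side of \eqref{eq:mellin} is entire in $\alpha$, because the eigenvalues of
$X_\eta$ have moduli between $\eta$ and $\eta+\|ZBZ^*\|$. If $f$ is smooth on $[0,\infty)$
and decays exponentially, then $\Gamma(x)^{-1}\int_0^\infty t^{x-1}f(t)\,dt$ extends to an
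entire function of $x$, with value $(-1)^cf^{(c)}(0)$ at $x=-c$ for $c=0,1,\dots$. We may
therefore put $\alpha=0$. In a row $i\le\varrho$ the entries become
$\frac1{a_i!}\int_0^\infty t^{a_i}\phi_b\,w\,dt$. In a row $i>\varrho$ they become
$(-1)^{c_i}c_i!\,\delta_{b,c_i}$, where $c_i=i-1-\lambda_i$.

The numbers $b_1>\dots>b_\varrho$ and $c_{\varrho+1}<\dots<c_n$ together list
$\{0,\dots,n-1\}$ \cite[I.(1.7)]{Mac}. In the sequence
$(b_1,\dots,b_\varrho,c_{\varrho+1},\dots,c_n)$, no $b_j$ is preceded by a smaller term, and
each $c_i$ is preceded by exactly $c_i$ smaller terms. Putting the columns in this order
thus produces the sign $(-1)^{\sum c_i}$, which cancels the signs in the last rows. We obtain
\[
E\,s_\lambda(X_\eta^{-1})
=\det\left[\frac1{a_i!\,b_j!}\int_0^\infty t^{a_i}\phi_{b_j}(t)\,w(t)\,dt\right]_{i,j=1}^\varrho.
\]
Let $\eta\downarrow0$. Since $ZBZ^*$ is accretive, $\|X_\eta^{-1}\|\le\|(ZBZ^*)^{-1}\|$. For
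$\eta\le1$ the integrands on the right are bounded by a constant times $(1+t)^{-2}$.
Dominated convergence on both sides proves \eqref{eq:schur}.

Finally, $\Tr_\tau(F,\dots,F)=\sum_\lambda\chi^\lambda(\tau)s_\lambda(F)$ for an
$n\times n$ matrix $F$, where $\lambda\vdash k$ and $\ell(\lambda)\le n$. For these
$\lambda$ we have $\Wg(n)\chi^\lambda=\chi^\lambda/C_\lambda(n)$. Unitary invariance and
Proposition \ref{prop:wg} now give \eqref{eq:closed}.
\end{proof}

\begin{remark}
If $B$ is accretive and its nonzero eigenvalues $\beta_j$ are simple, partial fractions give
\[
h(a,b)=\frac1{a!\,b!}\sum_j\frac{t_j^{a+b}\Delta_{<n-b}(t_j)}{\Delta'(t_j)}\,\log\beta_j,
\qquad t_j=-1/\beta_j .
\]
\end{remark}

\begin{example}
For $B$ accretive and $k=1$, Theorem \ref{thm:closed} reads
\[
E[W^{-1}]=\frac{\Sigma^{-1}}n\int_0^\infty\frac{\Delta_{<n}(t)}{\Delta(t)}\,dt .
\]
For $B=I_p$ this is $\Sigma^{-1}/(p-n)$. For $n=1$, $\Sigma=1$ and $B=\diag(1,2)$ it is
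$\int_0^\infty dt/((1+t)(1+2t))=\log2$. The formula of \cite{CMS}, which at order one is
$\Tr(B^{-1})\Sigma^{-1}/(pq)$, gives $3/4$.
\end{example}

\begin{example}
The extra hypothesis for $k=1$ cannot be dropped. Take $n=1$, $\Sigma=1$ and
$B=\left(\begin{smallmatrix}1&c\\0&1\end{smallmatrix}\right)$ with $c>0$, so that $\cN(B)$ is
the disc with centre $1$ and radius $c/2$. Then
$W=|Z|^2(1+c\sqrt{\xi(1-\xi)}\,e^{i\varphi})$, where $\xi\in[0,1]$ and $\varphi$ are uniform
and the three variables are independent. The inverse is integrable, and $E|Z|^{-2}=1$.
Averaging over $\varphi$ gives $E[W^{-1}]=\mathrm{Prob}(c^2\xi(1-\xi)<1)$. This is $1$ for
$c\le2$ and $1-\sqrt{1-4/c^2}$ for $c>2$, although $\Delta$ does not depend on $c$. Such
shapes are covered by Theorem \ref{thm:inverse}.
\end{example}

\subsubsection{Real case}

We write out Theorem \ref{thm:inverse} at order one, for a shape that need not be symmetric.

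\begin{example}
Let $Z$ and $B$ be real, and let $H=(B+B^\tp)/2$ be positive definite. Put
$H'=(B-B^\tp)/2$, and suppose $n\ge2$ and $p\ge n+2$. Here $d=1$ and $r=2$. The function
$\Phi$ is invariant under $\mathrm O(2)$ and under multiplication of $y$ by a phase. So we
may take $y=(\sqrt{s/2},\,i\sqrt{t/2})$ with $s>t>0$, and $\nu$ becomes
$(st)^{(n-3)/2}(s-t)\,ds\,dt/(4(n-2)!)$. Put
\[
N=I+M(y)+M(y)^\tp=\begin{pmatrix}I+sH&i\sqrt{st}\,H'\\-i\sqrt{st}\,H'&I+tH\end{pmatrix},
\qquad N^{-1}=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix}.
\]
With $u=U_{21}$, the numerator in \eqref{eq:PhiR} is $\Delta(u)=\det(I+uB)$, and
$\bR=\widehat R$ for $R=(I+uB)^{-1}B$. The derivatives in $S$ are given by Wick's formula
for $\det(xI_2+Z_1RZ_1^\tp)$ with covariance $N^{-1}$. They produce $x^2+h_1x+h_2$, where
\begin{align*}
h_1&=\Tr R(K_{11}+K_{22}),\\
h_2&=\Tr(RK_{11})\Tr(RK_{22})-\Tr(RK_{12})\Tr(RK_{21})\\
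&\quad+\Tr\big(RK_{12}RK_{21}-RK_{11}RK_{22}+R(K_{12}-K_{21})R^\tp K_{21}\big).
\end{align*}
Applying $(x+\partial_u)^{n-2}$ and taking the coefficient of $x$, we obtain
\begin{multline*}
E[W^{-1}]=\frac{\Sigma^{-1}}{4n(n-2)!}\iint_{s>t>0}\frac{(st)^{(n-3)/2}(s-t)}{\sqrt{\det N}}\\
\times\Big\{\partial_u^{n-2}(\Delta h_1)+(n-2)\,\partial_u^{n-3}(\Delta h_2)\Big\}\Big|_{u=0}ds\,dt,
\end{multline*}
where the second term is absent for $n=2$. For $B=I_p$, a matrix beta integral returns the
classical value $\Sigma^{-1}/(p-n-1)$.
\end{example}

\begin{remark}
The real formula of \cite{CMS} fails in the same way as the complex one. For $n=1$,
$\Sigma=1$ and $B=\diag(1,1,2)$ it gives $5/6$. Polar coordinates in $\mathbb R^3$ give
$E[W^{-1}]=\int_0^1dx/(1+x^2)=\pi/4$.
\end{remark}

\subsection{Right-invariant data}

For inverses, the Gaussian formulas determine the answer for any data that are invariant
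on the right. No invariance on the left is needed.

\begin{thm}\label{thm:right}
Let $X$ be a complex, respectively real, $n\times p$ random matrix of rank $n$ whose law is
invariant under right multiplication by $\mathrm K(p)$. Suppose that $p\ge n+\gamma k$, that
$E\|(XX^*)^{-1}\|^k<\infty$, and that $E\prod_s\|(ZB_sZ^*)^{-1}\|<\infty$. Let
$m(\tau)=\lim_{\eps\downarrow0}m_\eps(\tau)$, with $m_\eps$ as in Theorem
\ref{thm:inverse}. Then
\begin{multline*}
E\prod_{s=1}^k\big((XB_sX^*)^{-1}\big)_{i_{2s-1}i_{2s}}\\
=(-1)^k\sum_{\sigma,\tau\in\cP_k}E\big[((XX^*)^{-1})_\sigma(\bm i)\big]\,
\big(G(-q)\Wg(n)\big)_{\sigma\tau}\,m(\tau).
\end{multline*}
If $\Re B_s>0$ for all $s$, the assumption on the matrices $ZB_sZ^*$ holds automatically and
$m=m_0$.
\end{thm}

\begin{proof}
By right invariance, $X$ has the law of $PV$, where $P=(XX^*)^{1/2}$ and $V$ is independent
of $P$ and uniform on $\{V:VV^*=I_n\}$. Put $Q_s=(VB_sV^*)^{-1}$, so that
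$(XB_sX^*)^{-1}=P^{-1}Q_sP^{-1}$. In the case $X=Z$ we have
$\|Q_s\|\le\|(ZB_sZ^*)^{-1}\|$ on the event $\|P\|\le1$. This event has positive probability
and is independent of $V$, so $E\prod_s\|Q_s\|<\infty$.

The family $(Q_s)$ is invariant in law under conjugation by $\mathrm K(n)$. Proposition
\ref{prop:wg} therefore gives
\[
E\prod_{s=1}^k\big((XB_sX^*)^{-1}\big)_{i_{2s-1}i_{2s}}
=\sum_{\sigma}a(\sigma)\,E\big[((XX^*)^{-1})_\sigma(\bm i)\big],
\]
where $a=\Wg(n)\big(E\Tr_\tau(Q_1,\dots,Q_k)\big)_\tau$ does not depend on $X$. To find $a$,
take $X=Z$, multiply by $\delta_\tau(\bm i)$ and sum over $\bm i$. By \eqref{eq:mtrace} and
dominated convergence the left side becomes $m(\tau)$. Proposition \ref{prop:invwishart}
then yields
\[
m=(-1)^kG(n)G(-q)^{-1}a .
\]
Since $a$ lies in the range of $\Wg(n)$, we have $\Wg(n)G(n)a=a$. The matrices commute, so
$a=(-1)^kG(-q)\Wg(n)m$. The last assertion follows from Theorem \ref{thm:inverse} and
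\eqref{eq:mtrace}.
\end{proof}

\begin{example}
For $k=1$ the theorem says that
$E[(XBX^*)^{-1}]=\frac qn\,E\Tr(ZBZ^*)^{-1}\cdot E[(XX^*)^{-1}]$. For complex data and
accretive $B$, under the same integrability assumptions, this is
\[
E[(XBX^*)^{-1}]=\frac{p-n}{n}\int_0^\infty\frac{\Delta_{<n}(t)}{\Delta(t)}\,dt\cdot E[(XX^*)^{-1}].
\]
\end{example}

\begin{thebibliography}{CMMPY}

\bibitem[ASW]{ASW}
G. Akemann, E. Strahov and T. R. W\"urfel,
Averages of products and ratios of characteristic polynomials in polynomial ensembles.
arXiv:2003.08128.

\bibitem[BOS]{BOS}
A. Borodin, G. Olshanski and E. Strahov,
Giambelli compatible point processes.
Adv. in Appl. Math. {\bf 37} (2006), 209--248.

\bibitem[Br]{Br}
W. Bryc,
Compound real Wishart and $q$-Wishart matrices.
arXiv:0806.4014.

\bibitem[CC]{CC}
M. Capitaine and M. Casalis,
Cumulants for random matrices as convolutions on the symmetric group.
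Probab. Theory Related Fields {\bf 136} (2006), 19--36.

\bibitem[CMMPY]{CMMPY}
B. Collins, T. Mai, A. Miyagawa, F. Parraud and S. Yin,
Convergence for noncommutative rational functions evaluated in random matrices.
arXiv:2103.05962.

\bibitem[CM]{CM}
B. Collins and S. Matsumoto,
On some properties of orthogonal Weingarten functions.
J. Math. Phys. {\bf 50} (2009), 113516.

\bibitem[CMS]{CMS}
B. Collins, S. Matsumoto and N. Saad,
Integration of invariant matrices and application to statistics.
arXiv:1205.0956. Statements and numbering refer to the version of May 2012.

\bibitem[CS]{CS}
B. Collins and P. \'Sniady,
Integration with respect to the Haar measure on unitary, orthogonal and symplectic group.
Comm. Math. Phys. {\bf 264} (2006), 773--795.

\bibitem[EKAA]{EKAA}
K. Elkhalil, A. Kammoun, T. Y. Al-Naffouri and M.-S. Alouini,
Analytical derivation of the inverse moments of one-sided correlated Gram matrices with
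applications. arXiv:1507.00629.

\bibitem[FK]{FK}
J. Faraut and A. Kor\'anyi,
Analysis on Symmetric Cones.
Oxford University Press, 1994.

\bibitem[F]{F}
Y. V. Fyodorov,
Negative moments of characteristic polynomials of random matrices: Ingham--Siegel integral
as an alternative to Hubbard--Stratonovich transformation.
Nuclear Phys. B {\bf 621} (2002), 643--674.

\bibitem[Gi]{Gi}
V. L. Girko,
Circular law.
Theory Probab. Appl. {\bf 29} (1985), 694--706.

\bibitem[GLM]{GLM}
P. Graczyk, G. Letac and H. Massam,
The complex Wishart distribution and the symmetric group.
Ann. Statist. {\bf 31} (2003), 287--309.

\bibitem[HMS]{HMS}
J. W. Helton, T. Mai and R. Speicher,
Applications of realizations (aka linearizations) to free probability.
arXiv:1511.05330.

\bibitem[K]{K}
S. Kumari,
Moments of inverses of $(m,n,\beta)$-Laguerre matrices.
arXiv:1704.06878.

\bibitem[LSZ]{LSZ}
P. Littelmann, H.-J. Sommers and M. R. Zirnbauer,
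Superbosonization of invariant random matrix ensembles.
arXiv:0707.2929.

\bibitem[Mac]{Mac}
I. G. Macdonald,
Symmetric Functions and Hall Polynomials, 2nd ed.
Oxford University Press, 1995.

\bibitem[MSS]{MSS}
A. W. Marcus, D. A. Spielman and N. Srivastava,
Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem.
Ann. of Math. {\bf 182} (2015), 327--350.

\bibitem[M]{M}
S. Matsumoto,
General moments of the inverse real Wishart distribution and orthogonal Weingarten functions.
arXiv:1004.4717.

\bibitem[RKGZ]{RKGZ}
C. Recher, M. Kieburg, T. Guhr and M. R. Zirnbauer,
Supersymmetry approach to Wishart correlation matrices: exact results.
arXiv:1012.1234.

\bibitem[Wi]{Wi}
J. Wishart,
The generalised product moment distribution in samples from a normal multivariate population.
Biometrika {\bf 20A} (1928), 32--52.

\end{thebibliography}

\end{document}
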